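# Deterministic Mistake-Driven Learning on a Graph with Noisy Labels

Claude

*Autonomous unpublished manuscript*

**Abstract**—Perceptron-style algorithms for online node classification, including the spectral algorithm OSLG of Gu and Han, are deterministic and change their state only after a mistake. We determine what this design costs when labels are noisy. We assume that the probabilities of the $c$ classes lie in the span of the first $d$ Laplacian eigenvectors, that the label is revealed in each of $T$ rounds, and that the order of the nodes may adapt to past labels. The learner is deterministic. It may remember all its mistakes, but at most $B\le T$ correctly classified nodes. First, for $2\le d<T$, we construct a graph on which the regret against the Bayes classifier is $\Omega(T\min\{1,\sqrt{d/B}\})$ for $c=2$, and $\Omega(\min\{d^{1/3}T^{2/3},\,T\sqrt{d/B}\})$ for every $c\ge3$. Second, we give an efficient algorithm that attains these rates on every connected $n$-node graph up to a factor $O(\sqrt{\log n})$. Third, for $c=2$, $B=0$ and $\log T\ll d\ll T/\log T$, we show that the minimax regret on our graph is $(1/8+o(1))T$, and that the update rule of OSLG attains it. Thus, in the worst case, no deterministic mistake-driven learner with full labels matches the $\tilde O(\sqrt T)$ regret that is achievable with bandit feedback.

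**Keywords**—Online Learning on a Graph; Mistake-Driven Learning; Label Noise; Lower Bound; Minimax Regret

## I. INTRODUCTION

Online node classifiers such as the graph Perceptron [16] and OSLG [15] are *mistake-driven*: a correctly classified node leaves no trace in their state. Without label noise this is harmless, since any deterministic learner can be made mistake-driven with the same mistake bound [18]. Gu and Han [15] state an $O(cd\log T)$ square-loss regret bound for OSLG on arbitrary labels. They also give a deterministic algorithm that updates in every round and receives only bandit feedback. In the linear noise model of Crammer and Gentile [12], its classification regret is $\tilde O(cd\sqrt T)$, a rate that also follows from [1]. They expect OSLG to be at least as accurate, because it receives more information. This raises the question of how well *any* learner of the same kind as OSLG can do in that noise model.

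In this paper we answer the question for deterministic learners and adaptively ordered nodes, the ordering allowed in [12] [15]. We let the learner keep every mistaken example, together with a budget of $B$ correctly classified examples of its own choice. For $2\le d<T$, $B\le T$ and graphs of size polynomial in $T$, the worst-case minimax regret is

$$
\tilde\Theta\Big(T\min\big\{1,\sqrt{d/B}\big\}\Big)\ \text{ if } c=2,\qquad
\tilde\Theta\Big(\min\big\{d^{1/3}T^{2/3},\ T\sqrt{d/B}\big\}\Big)\ \text{ if } c\ge3 .
$$

The lower bound holds even if the learner has unlimited computation, sees the identity of each node and knows the round number. It has three consequences.

- For fixed $d$, regret $O(\sqrt T)$ requires updating on $\Omega(T)$ correctly classified nodes.
- For mistake-driven learners, three classes are easier than two. With two classes the regret is linear. When $\log T\ll d\ll T/\log T$, the optimal constant is $1/8$.
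- A deterministic mistake-driven learner that predicts its highest-scoring class cannot have logarithmic square-loss regret. So Theorem 1 of [15] does not hold as stated, and no other update rule of this kind can restore it.

Deterministic learners have long been known to suffer linear regret on adversarial labels [10]. That argument does not apply to stochastic labels, where deterministic learners do achieve $\tilde O(\sqrt T)$. The sensitivity of the Perceptron to noise is also well known [17], but it concerns particular update rules. The rates $T/\sqrt B$ and $T^{2/3}$ appear in label-efficient prediction [6] and partial monitoring [7]. The lower bounds there do not cover a learner that receives all its mistakes for free, and the algorithms are randomized. Work on deterministic apple tasting [8] and on learning from counterexamples [4] is close in spirit. In the former, feedback is triggered by the prediction alone, and in the latter the labels are noiseless. To our knowledge, neither the lower nor the upper bounds above were known.

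### A. Notation and Organization

We write $[m]=\{1,\dots,m\}$, $\|\cdot\|$ for the Euclidean norm and $\preceq$ for the semidefinite order. Division of a positive number by zero gives $\infty$. Ties are broken by a fixed rule. The symbols $\tilde O$ and $\tilde\Theta$ hide logarithmic factors.

Section II defines the problem and proves the lower bounds. Section III gives the matching algorithm and its analysis. Section IV finds the exact constant for two classes, and Section V concludes.

## II. LOWER BOUNDS FOR MISTAKE-DRIVEN LEARNING ON A GRAPH

This section shows that an adversary can order the nodes so that ordinary mistakes carry no information about the label model.

### A. Problem Setting

Let $G$ be a connected undirected graph with $n$ nodes. Take orthonormal eigenvectors for the $d$ smallest eigenvalues of its Laplacian, and let $\mathbf x_v\in\mathbb R^d$ list their values at node $v$. Then $\|\mathbf x_v\|\le1$. A *model* assigns to every node a probability vector $\mathbf p(v)$ on $[c]$ of the form

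$$p_j(v)=\boldsymbol\theta_j^\top\mathbf x_v,\qquad j\in[c].$$

This is the noise model of [15] with the constant eigenvector retained. (Without it, the normalization in [15] cannot hold at all nodes when $c\ge3$.) By orthonormality, for every $\mathbf a\in[-1,1]^c$,

$$\Big\|\sum_j a_j\boldsymbol\theta_j\Big\|^2=\sum_v\big(\mathbf a^\top\mathbf p(v)\big)^2\le n. \tag{1}$$

The model is fixed in advance. In round $t=1,\dots,T\le n$, an adversary presents a node $v_t$ that has not appeared before. The learner predicts $\hat y_t\in[c]$, and a label $y_t\sim\mathbf p(v_t)$ is drawn and revealed. The adversary knows the model and the learner. It may use past nodes, past labels and private coins. The regret is

$$R_T=\mathbb E\sum_{t=1}^T\Delta_t,\qquad \Delta_t=\max_j p_j(v_t)-p_{\hat y_t}(v_t).$$

**Definition 1** *A deterministic learner keeps a* record, *which is a list of labeled nodes. As a function of the record and the current node, it outputs a prediction and decides whether to raise a* flag. *The pair $(v_t,y_t)$ is appended to the record if and only if $\hat y_t\ne y_t$ or the flag is raised. The learner has* budget $B$ *if it never records more than $B$ correctly classified nodes. It is* mistake-driven *if $B=0$. It has a* clock *if it may also use $t$ and the times of the recorded rounds.*

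The learner knows $G$, $c$, $d$, $T$ and $B$. Choosing the flag before seeing the label is no restriction, because the flag matters only when the label equals the prediction.

We also consider the square loss of [15]. Suppose $\hat y_t$ is a largest coordinate of a score vector $\mathbf g_t\in\mathbb R^c$ chosen before the label. Its loss is $\frac12\sum_j(g_{tj}-y_{tj})^2$, where $y_{tj}=1$ if $y_t=j$ and $y_{tj}=-1$ otherwise. The expected regret against the linear comparator $2\mathbf p-\mathbf 1$ is

$$Q_T=\mathbb E\sum_t\tfrac12\big\|\mathbf g_t-(2\mathbf p(v_t)-\mathbf 1)\big\|^2\ \ge\ \mathbb E\sum_t\Delta_t^2 . \tag{2}$$

The inequality holds because the coordinates of the error vector at $\hat y_t$ and at a Bayes class differ by at least $2\Delta_t$.

### B. Construction

For $2\le d<T$, let $G_{d,T}$ be the unweighted graph on $[d]\times[T]$ in which two nodes are adjacent when they agree in exactly one coordinate. It consists of $d$ cliques of size $T$, joined by matchings. Its Laplacian eigenvalues are $0$, $d$, $T$ and $T+d$. The eigenvectors for $0$ and $d$ span the $d$-dimensional space of functions that are constant on each of these cliques.

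Put $m=d-1$. For $\mathbf s\in\{\pm1\}^m$ and $0<\epsilon\le1/4$, define a model by

$$p_1(i,t)=\tfrac12+\epsilon s_i,\quad p_2(i,t)=\tfrac12-\epsilon s_i\quad(i\in[m]),\qquad p_1(d,t)=1. \tag{3}$$

All other probabilities are zero.

In round $t$, the adversary draws $i_t\in[m]$ uniformly. We call $(i_t,t)$ the *hard node* and $(d,t)$ the *easy node*. Since the learner is deterministic, the adversary can compute its response to both. It then follows the first applicable rule.

1. If the learner would misclassify the easy node, present the easy node.
2. If the learner would flag either node, or would predict a class outside $\{1,2\}$ on the hard node, present each node with probability $1/2$. We call this round *paid*.
3. Otherwise, let $a\in\{1,2\}$ be the prediction on the hard node. Present the hard node with probability
$$\frac{1/2-\epsilon}{1-p_a(i_t,t)}\in[\tfrac13,1],$$
and present the easy node with the remaining probability.

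Under rule 3, the learner errs with probability exactly $1/2-\epsilon$, whichever class is the better one. The easy node fills the remaining rounds without entering the record, so a clock does not help. This use of rejection sampling is akin to the fact that prevalence cannot be identified from presence-only data [21].

### C. Theoretical Analysis

**Theorem 1 (Regret Lower Bound)** *Let $c\ge2$, $2\le d<T$, $0\le B\le T$ and $m=d-1$. For every deterministic learner on $G_{d,T}$ with budget $B$, even one with a clock, there are a model and an adversary such that*

$$R_T\ge\frac{T}{96}\min\Big\{1,\ \sqrt{\frac mB},\ \Big(\frac mT\Big)^{1/3}\Big\}.$$

*If the learner predicts its highest-scoring class, there are also a model and an adversary such that*

$$Q_T\ge\frac{T}{768}\min\Big\{1,\ \frac mB,\ \sqrt{\frac mT}\Big\}.$$

*For $c=2$, both bounds hold with the last entry of the minimum deleted.*

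We draw $\mathbf s$ uniformly and use Assouad's method [19]. The *transcript* lists, for each round, the index $i_t$ and the entry added to the record, if any. Let $N$ be the expected number of paid rounds.

**Lemma 1** *Suppose $\epsilon^2N\le m/16$. Then, for each $t$, any guess of $s_{i_t}$ computed from $i_t$ and the transcript before round $t$ is wrong with probability at least $1/4$.*

*Proof:* The earlier transcript and $i_t$ determine which rule applies. Under rule 1, the new entry is the easy node with label 1. Under rule 3, it is the hard node with label $3-a$ with probability $1/2-\epsilon$, and otherwise there is no entry. Neither law depends on $\mathbf s$.

Under rule 2, the entry is a function of the presented node and its label. Its law depends on $\mathbf s$ only through $s_{i_t}$. The Kullback–Leibler divergence between the two possible laws is at most

$$\frac12\cdot2\epsilon\ln\frac{1+2\epsilon}{1-2\epsilon}\le\frac{4\epsilon^2}{1-2\epsilon}\le8\epsilon^2 .$$

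Let $P_{\mathbf s}$ be the law of the transcript, and let $\mathbf s^{(i)}$ be $\mathbf s$ with coordinate $i$ flipped. Let $N_i$ count the paid rounds with $i_t=i$. The chain rule and Pinsker's inequality give

$$\mathrm{TV}(P_{\mathbf s},P_{\mathbf s^{(i)}})\le2\epsilon\sqrt{\mathbb E_{\mathbf s}N_i}.$$

By Jensen's inequality, the average of the right side over $\mathbf s$ and $i$ is at most $2\epsilon\sqrt{N/m}\le1/2$.

For any guess of $s_i$, the error probabilities under $\mathbf s$ and $\mathbf s^{(i)}$ sum to at least $1-\mathrm{TV}(P_{\mathbf s},P_{\mathbf s^{(i)}})$. The index $i_t$ is uniform and independent of $\mathbf s$ and the past. Averaging over $\mathbf s$ and $i$ proves the claim. ∎

*Proof of Theorem 1:* For $r\in\{1,2\}$, let $V_r=\mathbb E\sum_t\Delta_t^r$, where the expectation includes $\mathbf s$. By (2), it suffices to bound $V_1$ and $V_2$ from below.

We first count the paid rounds. Consider one in which the prediction on the hard node lies in $\{1,2\}$. Then one of the two nodes is flagged. It is presented with probability $1/2$, and is then classified correctly with probability at least $1/4$. Hence the expected number of such rounds is at most $8B$.

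Every other paid round has $\Delta_t\ge1/2$ with probability $1/2$. Such rounds exist only if $c\ge3$. Therefore

$$N\le8B+2^{r+1}V_r, \tag{4}$$

and the second term can be omitted when $c=2$.

Next, guess $s_{i_t}=1$ exactly when the learner would predict class 1 on the hard node. If this guess is wrong, that prediction has gap at least $2\epsilon$. Rules 2 and 3 present the hard node with probability at least $1/3$, and rule 1 gives $\Delta_t=1$. So Lemma 1 yields

$$\epsilon^2N\le m/16\quad\Longrightarrow\quad V_r\ge T(2\epsilon)^r/12 . \tag{5}$$

Choose

$$\epsilon=\tfrac1{16}\min\big\{1,\ \sqrt{m/B},\ (m/T)^{1/(r+2)}\big\},$$

with the last entry deleted when $c=2$. If $V_r<T(2\epsilon)^r/12$, then (4) gives

$$\frac{\epsilon^2N}{m}\le\frac1{32}+\frac{2^{2r+1}}{12\cdot16^{r+2}}<\frac1{16},$$

which contradicts (5). Thus $V_1\ge\epsilon T/6$ for the choice $r=1$, and $V_2\ge\epsilon^2T/3$ for the choice $r=2$. In each case some fixed $\mathbf s$ attains at least the average. ∎

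OSLG and the graph Perceptron have no clock. For such learners, the dependence on $T$ and $B$ does not require a special graph.

**Corollary 1 (Lower Bound on Every Graph)** *Let $G$ be any connected graph, $1\le d\le n$ and $3\le T\le n$. For every deterministic learner with budget $B$ and no clock, the bounds of Theorem 1 hold on $G$ with $m=1$. The model can be taken to be the same at all nodes.*

*Proof:* Fix distinct nodes $w_1,\dots,w_T$ of $G$. Define a learner on $G_{2,T}$ that predicts 1, without a flag, on every easy node, and that treats $(1,t)$ as the given learner treats $w_t$. It has budget $B$. Take the model and adversary supplied by the proof of Theorem 1.

Give all nodes of $G$ the label distribution of the hard nodes. Simulate the adversary, presenting $w_t$ when it presents $(1,t)$ and postponing $w_t$ otherwise. The given learner has no clock, so it incurs the same gaps as in the simulation. Finally present the postponed nodes, which adds nonnegative gaps. ∎

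In Corollary 1 the Bayes labeling has cut size zero, and $T=n$ is allowed. A small cut in the Bayes labeling therefore gives no protection.

Theorem 1 also applies to the exact features of [15], which omit the constant eigenvector. For $d+1<T$, use $G_{d+1,T}$ and never present the extra clique. Extend each function $2p_j-1$ to that clique by the constant that makes its sum zero. The extended functions lie in the span of the first $d$ nonconstant eigenvectors, and the proof is unchanged.

For bounded features and comparator residuals, Theorem 1 of [15] asserts square-loss regret at most $\mu\Phi+O(cd\log(1+T/\mu))$, where $\mu$ is the regularization parameter and $\Phi$ is a cut size. Fix $c$ and $d$. Every cut of our graph has size polynomial in $T$, so a suitable $\mu$ makes this expression $O(\log T)$. Our lower bound is $\Omega(T)$ for $c=2$ and $\Omega(\sqrt T)$ for $c\ge3$, for every $\mu$. The assertion therefore fails when regret is summed over all rounds, as it is defined there. This says nothing against a bound over the mistaken rounds alone.

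## III. ONLINE SPECTRAL LEARNING ON A GRAPH WITH PROBES

We now show that the bound on $R_T$ in Theorem 1 is tight up to a logarithmic factor.

### A. Algorithm

A learner with a budget can obtain a sample by raising its flag. We call this a *$0$-probe*. With three classes there is a second method. The learner can predict a class $k$ regardless of its beliefs, and so record a label conditioned on being different from $k$. We call this a *$k$-probe*. It preserves the ratio between the probabilities of any two other classes. Every pair of classes avoids some $k\in\{1,2,3\}$, so three kinds of probe suffice.

Three difficulties remain. The conditioned probabilities are not linear in $\mathbf x_v$. The adversary can foresee which nodes will be probed. Finally, treating the classes separately would cost a factor depending on $c$.

Let the set of probes be $\mathcal P=\{1,2,3\}$ or $\mathcal P=\{0\}$. Let $\mathcal S$ be a multiset of $O(c^2)$ vectors in $\{\pm1\}^c$ whose coordinates are unbiased and four-wise independent under the uniform distribution [2]. It serves as an output code [13]. A *unit* is a pair $u=(k,\boldsymbol\sigma)\in\mathcal P\times\mathcal S$. It keeps a vector $\mathbf b_u\in\mathbb R^{2d}$ and two $2d\times2d$ matrices $\mathbf A_u$ and $\mathbf C_u$.

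At node $v$, unit $u$ forecasts the mean of $\sigma_y$ given $y\ne k$. Let

$$\boldsymbol\psi(f)=(\mathbf x_v,\,-f\mathbf x_v),\qquad h(f)=\mathbf b_u^\top\mathbf A_u^{-1}\boldsymbol\psi(f).$$

If $h(1)\ge0$, set $f_u=1$. Otherwise, if $h(-1)\le0$, set $f_u=-1$. Otherwise, let $f_u\in(-1,1)$ be the root of the affine function $h$. Write $\boldsymbol\psi_u=\boldsymbol\psi(f_u)$. This is defensive forecasting [20], and it ensures that

$$(z-f_u)\,\mathbf b_u^\top\mathbf A_u^{-1}\boldsymbol\psi_u\le0\qquad\text{for } z=\pm1. \tag{6}$$

The *residual* of a probability vector $\mathbf q$ at this unit is

$$\rho_u(\mathbf q)=\sum_{j\in[c]\setminus\{k\}}q_j(\sigma_j-f_u).$$

Because the forecast is part of the feature vector, the residual of the true distribution is a fixed linear function of $\boldsymbol\psi_u$:

$$\rho_u(\mathbf p(v))=\boldsymbol\beta_u^\top\boldsymbol\psi_u,\qquad \boldsymbol\beta_u=\Big(\sum_{j\ne k}\sigma_j\boldsymbol\theta_j,\ \sum_{j\ne k}\boldsymbol\theta_j\Big). \tag{7}$$

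Here $\|\boldsymbol\psi_u\|^2\le2$, and $\|\boldsymbol\beta_u\|^2\le2n$ by (1). A matrix inequality between probed and unprobed rounds therefore transfers accuracy from the former to the latter. The matrix $\mathbf C_u$ enforces this inequality. It is a one-sided barrier in the style of spectral sparsification [3] [9].

For a set $U$ of units, $\mathrm{Decode}(U)$ finds a probability vector $\hat{\mathbf p}$ minimizing $\sum_{u\in U}\rho_u(\hat{\mathbf p})^2$ and returns a class of largest probability under $\hat{\mathbf p}$.

**Algorithm 1** Spectral Learning with Probes (SLP)

```
Input: features x_v, probe set P, parameter K ≥ 2
Initialize: A_u = I/n, b_u = 0, C_u = K·I/n for every unit u
for each incoming node v do
    Compute f_u and ψ_u for every unit u
    U = { u : ψ_uᵀ C_u⁻¹ ψ_u ≤ 1/K }            (the trusted units)
    if for some k in P, more than |S|/12 units (k,σ) are not in U then
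        Take the smallest such k                 (a k-probe)
        if k ≥ 1 then predict k
        else raise the flag and predict Decode(P × S)
        Receive y
        if y ≠ k then, for every unit u = (k,σ) with this k:
            A_u = A_u + ψ_u ψ_uᵀ
            b_u = b_u + (σ_y − f_u) ψ_u
            C_u = C_u + K ψ_u ψ_uᵀ
    else
        Predict Decode(U) and receive y
        if the prediction is wrong then, for every u in U:
            C_u = C_u − ψ_u ψ_uᵀ
    end if
end for
```

The state changes only on recorded rounds, so SLP fits Definition 1 and uses no clock. With $\mathcal P=\{1,2,3\}$ it is mistake-driven. A round takes $O(c^2d^2)$ arithmetic operations with rank-one updates of the inverses, plus one least-squares problem over the simplex with $O(c^2)$ equations.

### B. Theoretical Analysis

Put $D=2d\ln(1+nT/d)$, and note that $D>1$.

**Theorem 2 (Regret Bound of SLP)** *The following hold for every connected graph, every model and every adversary.*

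*(a) Let $c\ge3$ and $T\ge D$. With $\mathcal P=\{1,2,3\}$ and $K=2(T/D)^{1/3}$, SLP is mistake-driven and $R_T\le320\,D^{1/3}T^{2/3}$.*

*(b) Let $c\ge2$ and $36D\le B\le T$. With $\mathcal P=\{0\}$ and $K=48T/B$, SLP has budget $B$ and $R_T\le670\,T\sqrt{D/B}$.*

If $T<D$ in (a), or $B<36D$ in (b), the stated bound exceeds $T$ and a constant prediction satisfies it. Choosing the better applicable option thus matches Theorem 1 up to a factor $O(\sqrt{\log n})$, for every $c$ and $B$.

The proof uses four lemmas. The first is the potential argument for the second-order Perceptron [5].

**Lemma 2** *Let $\mathbf A_0\succ0$, $\mathbf b_0=\mathbf 0$, $\mathbf A_j=\mathbf A_{j-1}+\boldsymbol\psi_j\boldsymbol\psi_j^\top$ and $\mathbf b_j=\mathbf b_{j-1}+\xi_j\boldsymbol\psi_j$. Suppose $|\xi_j|\le\xi$ and $\xi_j\mathbf b_{j-1}^\top\mathbf A_{j-1}^{-1}\boldsymbol\psi_j\le0$ for all $j$. Then*

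$$\mathbf b_j^\top\mathbf A_j^{-1}\mathbf b_j\le\xi^2\ln(\det\mathbf A_j/\det\mathbf A_0).$$

*Proof:* Let $\ell=\boldsymbol\psi_j^\top\mathbf A_{j-1}^{-1}\boldsymbol\psi_j$. Then $\mathbf A_j^{-1}\boldsymbol\psi_j=\mathbf A_{j-1}^{-1}\boldsymbol\psi_j/(1+\ell)$, so the cross term in the expansion of $\mathbf b_j^\top\mathbf A_j^{-1}\mathbf b_j$ is nonpositive. Since $\mathbf A_j^{-1}\preceq\mathbf A_{j-1}^{-1}$, the left side grows in step $j$ by at most $\xi^2\ell/(1+\ell)\le\xi^2\ln(1+\ell)$. Finally, $1+\ell=\det\mathbf A_j/\det\mathbf A_{j-1}$. ∎

For every unit, the AM–GM inequality applied to the eigenvalues gives

$$\ln\det(n\mathbf A_u)\le2d\ln\frac{\operatorname{tr}(n\mathbf A_u)}{2d}\le D. \tag{8}$$

**Lemma 3** *On every run, $0\prec\mathbf C_u\preceq K\mathbf A_u$ at all times. For each $k\in\mathcal P$, at most $18D+24T/K$ of the $k$-probes are recorded.*

*Proof:* The matrix $K\mathbf A_u-\mathbf C_u$ is the sum of the rank-one matrices subtracted so far, which gives the upper bound. A subtraction occurs only when $\boldsymbol\psi_u^\top\mathbf C_u^{-1}\boldsymbol\psi_u\le1/K\le1/2$. It therefore preserves positive definiteness, and it multiplies $\det\mathbf C_u$ by at least $1-1/K\ge4^{-1/K}$.

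Let $u=(k,\boldsymbol\sigma)$. A recorded $k$-probe never decreases $\det\mathbf C_u$, and more than doubles it if $u$ is untrusted. If this happens $L_u$ times, then $\mathbf C_u\preceq K\mathbf A_u$ and (8) give $2^{L_u}4^{-T/K}\le e^D$. Hence $L_u\le D/\ln2+2T/K$.

In each $k$-probe, more than a twelfth of the units $(k,\boldsymbol\sigma)$ are untrusted. Averaging over $\boldsymbol\sigma$ bounds the number of recorded $k$-probes by $12(D/\ln2+2T/K)$. ∎

Let $\mathcal M$ be the set of rounds whose prediction comes from Decode and is wrong. For $t\in\mathcal M$, let $U_t$ be the set passed to Decode. Write $e_{u,t}$ for the value of $\rho_u(\mathbf p(v_t))$ in round $t$.

**Lemma 4** *For every unit $u$,*

$$\mathbb E\sum_{t\in\mathcal M:\,u\in U_t}e_{u,t}^2\le12KD.$$

*Proof:* Let $u=(k,\boldsymbol\sigma)$. Consider the final state, and put $Z=\boldsymbol\beta_u^\top\mathbf A_u\boldsymbol\beta_u$. By (7),

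$$Z=\frac{\|\boldsymbol\beta_u\|^2}{n}+\sum_{\text{recorded }k\text{-probes}}e_{u,t}^2,\qquad
\boldsymbol\beta_u^\top\mathbf b_u=\sum_{\text{all }k\text{-probes}}e_{u,t}\,\mathbf 1\{y_t\ne k\}(\sigma_{y_t}-f_{u,t}),$$

where $f_{u,t}$ is the forecast in round $t$. Given the past and $v_t$, the mean of $\mathbf 1\{y_t\ne k\}(\sigma_{y_t}-f_{u,t})$ is exactly $e_{u,t}$. Therefore $\mathbb EZ\le2+\mathbb E[\boldsymbol\beta_u^\top\mathbf b_u]$.

By (6), Lemma 2 applies with $\xi=2$. Together with (8) and Cauchy–Schwarz, it gives

$$\boldsymbol\beta_u^\top\mathbf b_u\le\sqrt{Z\cdot4D}\le Z/2+2D.$$

Thus $\mathbb EZ\le4+4D\le8D$.

Each round in the statement is either a $0$-probe or a round in which $\boldsymbol\psi_u\boldsymbol\psi_u^\top$ is subtracted from $\mathbf C_u$. Rounds of the first kind contribute at most $Z$. Rounds of the second kind contribute $\boldsymbol\beta_u^\top(K\mathbf A_u-\mathbf C_u)\boldsymbol\beta_u\le KZ$, by Lemma 3. The expected total is at most $8(K+1)D\le12KD$. ∎

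**Lemma 5** *Suppose that, for each $k\in\mathcal P$, the set $U$ omits at most $|\mathcal S|/12$ units $(k,\boldsymbol\sigma)$. Let $a=\mathrm{Decode}(U)$. Then every probability vector $\mathbf p$ satisfies*

$$\big(\max_jp_j-p_a\big)^2\le\frac{64}{|\mathcal S|}\sum_{u\in U}\rho_u(\mathbf p)^2 .$$

*Proof:* Let $a^*$ maximize $p_j$, and assume $\Delta=p_{a^*}-p_a>0$. Choose $k\in\mathcal P\setminus\{a,a^*\}$, with the convention $p_0=\hat p_0=0$. Since $a$ maximizes $\hat p_j$, we have $\hat p_k\le1/2$. Define

$$\mathbf z=(1-\hat p_k)\,\mathbf p-(1-p_k)\,\hat{\mathbf p},$$

and replace its $k$-th coordinate by zero if $k\ge1$. Then

$$z_{a^*}-z_a=(1-\hat p_k)\Delta+(1-p_k)(\hat p_a-\hat p_{a^*})\ge\Delta/2,$$

so $\|\mathbf z\|^2\ge\Delta^2/8$.

For $u=(k,\boldsymbol\sigma)$, the terms containing $f_u$ cancel in the identity

$$\boldsymbol\sigma^\top\mathbf z=(1-\hat p_k)\rho_u(\mathbf p)-(1-p_k)\rho_u(\hat{\mathbf p}).$$

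Since $\hat{\mathbf p}$ minimizes the sum of squared residuals,

$$\sum_{\boldsymbol\sigma:\,(k,\boldsymbol\sigma)\in U}(\boldsymbol\sigma^\top\mathbf z)^2\le2\sum_{u\in U}\big(\rho_u(\mathbf p)^2+\rho_u(\hat{\mathbf p})^2\big)\le4\sum_{u\in U}\rho_u(\mathbf p)^2. \tag{9}$$

By four-wise independence, the average of $(\boldsymbol\sigma^\top\mathbf z)^2$ over $\mathcal S$ is $\|\mathbf z\|^2$, and the average of $(\boldsymbol\sigma^\top\mathbf z)^4$ is at most $3\|\mathbf z\|^4$. By Cauchy–Schwarz, the omitted vectors contribute at most $\sqrt{3/12}\,\|\mathbf z\|^2$ to the first average. The left side of (9) is therefore at least $|\mathcal S|\|\mathbf z\|^2/2\ge|\mathcal S|\Delta^2/16$. ∎

*Proof of Theorem 2:* If $\Delta_t>0$, the predicted class has probability at most $1/2$, so a mistake occurs with probability at least $1/2$. Hence

$$R_T\le2\,\mathbb E\sum_{t:\,\hat y_t\ne y_t}\Delta_t .$$

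Every call to Decode satisfies the hypothesis of Lemma 5, and there are at most $3|\mathcal S|$ units. Lemmas 4 and 5 give

$$\mathbb E\sum_{t\in\mathcal M}\Delta_t^2\le64\cdot3\cdot12\,KD=48^2KD.$$

By Cauchy–Schwarz, $\mathbb E\sum_{t\in\mathcal M}\Delta_t\le48\sqrt{KDT}$.

In case (a), each mistake outside $\mathcal M$ is a recorded probe. Lemma 3 and $D\le T$ give

$$R_T\le96\sqrt{KDT}+6\Big(18D+\frac{24T}K\Big)\le(96\sqrt2+108+72)\,D^{1/3}T^{2/3}.$$

In case (b), every mistake belongs to $\mathcal M$, so $R_T\le96\sqrt{48}\,T\sqrt{D/B}$. By Lemma 3, the flag is raised at most $18D+B/2\le B$ times. ∎

Combining Theorem 2 with Corollary 1 settles the dependence on $T$ for each individual graph. For fixed $d$ and $c\ge3$, the minimax regret of deterministic mistake-driven learners without a clock lies between $\Omega(T^{2/3})$ and $O(T^{2/3}\log^{1/3}n)$ on every connected graph.

## IV. THE EXACT CONSTANT FOR TWO CLASSES

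With $c=2$ and $B=0$ the regret is linear, and it remains to find its slope. Encode class 1 as $z=1$ and class 2 as $z=-1$. OSLG then starts from $\mathbf A=\mu\mathbf I$ and $\mathbf b=\mathbf 0$, and predicts the sign of $\mathbf b^\top\mathbf A^{-1}\mathbf x_v$. After a mistake, it adds $\mathbf x_v\mathbf x_v^\top$ to $\mathbf A$ and $z\mathbf x_v$ to $\mathbf b$.

**Theorem 3 (Minimax Regret for Two Classes)** *Let $c=2$.*

*(a) For $2\le d<T$ and every deterministic mistake-driven learner on $G_{d,T}$, even one with a clock, there are a model and an adversary such that*

$$R_T\ge\frac T8\Big(1-3\sqrt{\frac{\ln T}{d-1}}\Big)-1 .$$

*(b) On every connected graph, for every model and adversary, OSLG run on the features $\mathbf x_v$ with $\mu=1/n$ has $R_T\le T/8+\sqrt{DT}$.*

*In particular, if $\ln T=o(d)$ and $d=o(T/\ln T)$, the minimax regret of deterministic mistake-driven learners on $G_{d,T}$ is $(1/8+o(1))T$.*

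*Proof of (a):* Let $m=d-1$ and $\delta=\sqrt{(\ln T)/m}$. We may assume $\delta<1/3$. Use the model (3) with $\epsilon=1/4$ and uniform $\mathbf s$, and put $\lambda=3/(8(1+\delta))$.

In round $t$, let $a_i$ be the prediction the learner would make on $(i,t)$, for $i\in[m]$. Let $q_i\in\{1/4,3/4\}$ be its error probability, and let $\alpha_t$ be the fraction of indices with $q_i=1/4$. The adversary follows the first applicable rule.

1. If $\alpha_t>1/2+\delta$, it *fails*, and presents easy nodes from then on.
2. If the learner would misclassify $(d,t)$, it presents that node.
3. Otherwise it presents each $(i,t)$, $i\in[m]$, with probability $\lambda/(mq_i)$, and presents $(d,t)$ with the remaining probability.

Rule 3 is well defined, because the probabilities $\lambda/(mq_i)$ sum to $\lambda(4+8\alpha_t)/3\le1$.

Compare this with an ideal process for the record. In round $t$, it appends $((d,t),1)$ if the learner would misclassify $(d,t)$. Otherwise it appends $((i,t),3-a_i)$ with probability $\lambda/m$ for each $i$, and appends nothing with probability $1-\lambda$. For every $\mathbf s$, the real record has these same transition probabilities until the first failure.

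The ideal process is independent of $\mathbf s$. In it, $m\alpha_t$ is therefore binomial with parameters $m$ and $1/2$. Hoeffding's inequality and a union bound show that a failure occurs with probability at most $Te^{-2m\delta^2}=1/T$.

A round under rule 2 has regret 1. A round under rule 3 has conditional expected regret

$$(1-\alpha_t)\cdot\frac{4\lambda}3\cdot\frac12\ \ge\ \frac{1-2\delta}{8(1+\delta)}\ \ge\ \frac{1-3\delta}8 .$$

The regret averaged over $\mathbf s$ is thus at least $(T-1)(1-3\delta)/8$, and some $\mathbf s$ attains this. ∎

*Proof of (b):* Let $\boldsymbol\beta=\boldsymbol\theta_1-\boldsymbol\theta_2$, and let $q_t$ be the conditional probability of a mistake in round $t$. On a mistake, $\boldsymbol\beta^\top\mathbf b$ increases by $z_t(p_1(v_t)-p_2(v_t))=2q_t-1$. For the final vector $\mathbf b$, this gives

$$\mathbb E[\boldsymbol\beta^\top\mathbf b]=\mathbb E\sum_tq_t(2q_t-1)=\mathbb E\sum_t\big(q_t-2p_1(v_t)p_2(v_t)\big). \tag{10}$$

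By (1), $\boldsymbol\beta^\top\mathbf A\boldsymbol\beta\le1+T$. Updates occur only on mistakes, so Lemma 2 applies with $\xi=1$ and gives $\mathbf b^\top\mathbf A^{-1}\mathbf b\le d\ln(1+nT/d)=D/2$. Hence $|\boldsymbol\beta^\top\mathbf b|\le\sqrt{DT}$.

Let $\pi_t=\min\{p_1(v_t),p_2(v_t)\}$ be the Bayes error. By (10),

$$R_T=\mathbb E\sum_t(q_t-\pi_t)\le\mathbb E\sum_t\pi_t(1-2\pi_t)+\sqrt{DT}\le T/8+\sqrt{DT}.\qquad∎$$

Identity (10) is a form of the moment matching performed by the Perceptron, studied as herding in [14]. It shows that the expected number of mistakes of binary OSLG is within $\sqrt{DT}$ of $\mathbb E\sum_t2p_1(v_t)p_2(v_t)$, which corresponds to the nearest-neighbor error rate [11]. Part (a) shows that, in the stated range of $d$, no deterministic mistake-driven rule improves the resulting worst-case constant.

OSLG does not gain from a third class. Present the nodes of one clique of $G_{d,T}$, in any order, with $\mathbf p=(3/4,1/4,0,\dots,0)$. All these nodes have the same features, so multi-class OSLG predicts a label that occurs most often in its record. After the first round it predicts only 1 or 2, and the recorded counts of these two labels differ by at most one. The calculation in (10) then gives $R_T=T/8+O(1)$ for every $c$. For $c\ge3$ and fixed $d$, SLP has regret $\tilde O(T^{2/3})$ under the same restriction on updates.

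## V. CONCLUSIONS

For deterministic learners facing adaptively ordered nodes with spectral label noise, we have established two results: (i) the worst-case trade-off between regret and the number of updates on correctly classified nodes, up to a logarithmic factor and for every number of classes; and (ii) the exact constant $1/8$ for binary mistake-driven learning when $\log T\ll d\ll T/\log T$. The general lower bounds use both determinism and adaptivity. They make no claim about randomized learners, or about the uniformly shuffled orders used in the experiments of [15]. We have not determined whether the square-loss lower bound is tight for $c\ge3$.
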